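# Worst-Case Limits of Cross-Tokenizer Conversion for Masked Diffusion Language Models

Claude

*Autonomous unpublished manuscript*

## Abstract

An autoregressive language model that emits valid Byte-Pair Encoding (BPE) sequences can be converted exactly to a trimmed vocabulary with $O(1)$ evaluations per token. We show that, in the worst case, masked diffusion models have no such portability. Our lower bounds hold for any two BPE tokenizers that share three never-merged symbols and disagree on the token count of some string. Adding or removing one merge is enough.

First, predicting a student token from $k$ visible spans of a length-$n$ sequence, with small average KL error, takes $(n/k)^{\Theta(k)}$ evaluations of a near-exact teacher for $30\le k\le cn$. We give both the algorithm and the lower bound. Second, if one-way functions secure against circuits exist, then for every $\delta\in(0,1)$ there is a distribution on which a polynomial-size teacher has diffusion loss at most $n^\delta$ bits, while every polynomial-size student loses at least $(1-\delta)n$ bits. Third, some distribution is sampled exactly by the teacher in three unmasking rounds, yet every $r$-round student has schedule-averaged KL error $\Omega(n/r)-O(\log n)$. This last bound is unconditional. It allows students of any size and any adaptive order, provided they choose positions before sampling their values and never revise a token. For $r\le cn/\log n$, no distribution is harder by more than a constant factor.

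## 1 Introduction

Distillation needs the teacher's predictions in the student's vocabulary. For left-to-right language models (LMs), Phan, Khisti and Ullrich (2025) showed that these predictions can be recovered exactly for any two BPE tokenizers. When the student keeps an initial part of the teacher's merge list, their conversion uses $O(1)$ model evaluations per token. This suggests that the vocabulary is a choice one can revisit after training, for example to shrink the output head.

Masked diffusion LMs put that view to a harder test. They predict a token from any visible part of a sequence, and they generate many tokens per round. Experiments indicate that they are sensitive to the vocabulary: Lee et al. (2026) find that BPE masked models consistently outperform their byte-level counterparts. Could a better conversion or distillation method always remove such a gap?

Consider the single merge `a·b`. The strings `ab#0` and `###0` both have `0` as their fourth byte. It is the third token of one and the fourth token of the other. A left-to-right model sees the whole prefix and can translate between the two indices. A masked model may not see the prefix, so its position index carries information about hidden text. That information changes with the tokenizer.

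We show that this effect can make conversion expensive, and can destroy both the likelihood and the speed of the teacher. The lower bounds apply to every pair of BPE tokenizers that share three never-merged symbols and disagree on some token count. Our contributions are:

1. **Scoring.** We give an algorithm that converts conditionals with $k$ visible spans between any two BPE vocabularies. It has average KL error $O(1/n)$ and uses $n^2(Cn/k)^{2k}$ evaluations of a near-exact teacher. For $30\le k\le n/C$, we prove that $(n/k)^{\Omega(k)}$ evaluations are necessary (Theorem 1).
2. **Likelihood.** Assuming one-way functions secure against circuits, a change of tokenizer can raise the best loss of polynomial-size masked models from $n^\delta$ to $(1-\delta)n$ bits. On the same data, left-to-right models reach $n^\delta$ under both tokenizers (Theorem 2).
3. **Parallel decoding.** For unmasking without revision, a change of tokenizer can turn a three-round distribution into one with the largest possible order of schedule-averaged KL error (Theorem 3).

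These are worst-case results, proved on three different constructed distributions.

## 2 Background

**Notations.** Logarithms are in base 2. We fix two BPE vocabularies over a common alphabet, $\mathcal V_\alpha$ for the teacher and $\mathcal V_\beta$ for the student. Constants may depend on this pair. For $\gamma\in\{\alpha,\beta\}$, the map $\mathrm{encode}_\gamma$ applies the merges in order, each from left to right, and $|x|_\gamma$ is the number of tokens it produces on $x$. A token sequence is *valid* if it is the encoding of the string it spells. A symbol is *reserved* if it occurs in no merge of either vocabulary. The symbol `EOS` is reserved.

No merge crosses a boundary that survives to the end of encoding, so the two sides of that boundary are processed independently (see Berglund and van der Merwe, 2023). Hence:

- **(F1)** A contiguous part of a valid sequence is valid.
- **(F2)** If $c$ is reserved, then $\mathrm{encode}_\gamma(ucv)=\mathrm{encode}_\gamma(u)\,c\,\mathrm{encode}_\gamma(v)$.

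**Masked Language Models.** A *text distribution* $\mu$ is a distribution on strings that have at most $n$ tokens under both tokenizers. Padding the two encodings with `EOS` gives random sequences $X^\alpha$ and $X^\beta$ of length $n$. We also write $\mu$ for their laws.

A *denoiser* $q$ maps a partial assignment $X_S$ to a distribution $q_i(\cdot\mid X_S)$ for each position $i\notin S$. It is *exact* if these are the conditionals of $\mu$ whenever $X_S$ has positive probability. Its *diffusion loss* is

$$\mathcal L(q)=\int_0^1\sum_{i=1}^n \mathbb E\big[-\log q_i(X_i\mid X_{S_p\setminus\{i\}})\big]\,dp, \tag{1}$$

where $S_p$ contains each position independently with probability $p$. This equals the expected log loss of predicting all tokens in a uniformly random order. It is the usual variational objective of masked diffusion (Uria et al., 2014; Ou et al., 2025).

**Parallel Unmasking.** An *$r$-round sampler* has a denoiser and private randomness $\omega$. In each round it selects a set of masked positions as a function of $\omega$ and the history. It then fills them independently from the denoiser. Filled positions never change, and all positions are filled after $r$ rounds. Selection by the entropy or the largest probability of the predicted marginals is included.

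Let $\nu_\omega$ be the output law given $\omega$, and let $\nu=\mathbb E_\omega\nu_\omega$. The *schedule-averaged KL error* is

$$\mathrm{Err}=\mathbb E_\omega\,\mathrm{KL}(\mu\,\|\,\nu_\omega).$$

This is the sum of the learning and factorization errors of Lavenant and Zanella (2025). It is at least $\mathrm{KL}(\mu\|\nu)$, with equality for deterministic selection rules. They show that, for every distribution on $\mathcal V^n$, the exact denoiser with a uniformly random order and batches of nearly equal size achieves

$$\mathrm{Err}\le(\lceil n/r\rceil-1)\log|\mathcal V|. \tag{2}$$

## 3 Positional Structure in Byte-Pair Encoding

### 3.1 Mismatched Vocabularies

**Definition 1 (Mismatched Pair).** The pair $(\mathcal V_\alpha,\mathcal V_\beta)$ is *mismatched* if it has three reserved symbols `0`, `1`, `#` besides `EOS`, and some string $w$ has $|w|_\alpha\ne|w|_\beta$.

The definition is symmetric. Given the reserved symbols, it covers a vocabulary and any truncation of its merge list, as long as some deleted merge is applied on some string.

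By (F2), we may take $w$ free of reserved symbols. Put

$$W=w\texttt{\#},\qquad Z_\gamma=\texttt{\#}^{\,|W|_\gamma},\qquad g=\big|\,|w|_\alpha-|w|_\beta\,\big|\ge1,\qquad b=|W|_\beta .$$

The strings $W$ and $Z_\gamma$ have equal token counts under $\gamma$. Their counts under the other tokenizer differ by $g$. By (F2), any concatenation of copies of $W$ and reserved symbols is encoded piece by piece.

### 3.2 Parity Segments

A position is a *copy* of a bit if the token there is an injective function of that bit. The next lemma builds a string in which the student sees only copies of individual bits, while the teacher sees their parity in a single token.

**Lemma 1 (Parity Segment).** For a mismatched pair and integers $s,h\ge1$, there is an injective map $y\mapsto\mathrm{seg}(y)$ from $\{0,1\}^s$ to strings such that:

1. Both token counts of $\mathrm{seg}(y)$ are independent of $y$ and are $O(s+h)$.
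2. Every $\beta$-position is constant or a copy of one bit $y_i$. Every bit has between $1$ and $2b$ copies.
3. There are $h$ fixed $\alpha$-positions that each hold the symbol $y_1\oplus\dots\oplus y_s$.

*Proof.* Name the strings $W,Z_\beta$ as $U_0,U_1$ so that $|U_0|_\alpha=a$ and $|U_1|_\alpha=a+g$. Define

$$\mathrm{seg}(y)=U_{y_1}\cdots U_{y_s}\;(\texttt 0^g\texttt 1^g)^{s+h}\;U_{1-y_1}\cdots U_{1-y_s}.$$

Each of $U_0,U_1$ occurs $s$ times, which gives (1). Their $\beta$-encodings are distinct and both have length $b$, which gives (2) and injectivity.

Let $e=\sum_i y_i$. The middle part starts after $sa+ge$ teacher tokens. For $s\le j<s+h$, teacher position $sa+2gj+1$ is therefore symbol number $g(2j-e)+1$ of the middle part. That symbol is $e\bmod2$. ∎

**Example 1.** Let the teacher have the single merge `a·b` and let the student use bytes. Then $U_0$ is `ab#` and $U_1$ is `###`. For $s=2$, the teacher's ninth token is the parity:

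| $y$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|---|---|---|
| 00 | ab | # | ab | # | 0 | 1 | 0 | 1 | **0** |
| 01 | ab | # | # | # | # | 0 | 1 | 0 | **1** |
| 10 | # | # | # | ab | # | 0 | 1 | 0 | **1** |
| 11 | # | # | # | # | # | # | 0 | 1 | **0** |

For the student, the digits start at byte 7 in every row and reveal nothing about $y$.

## 4 Cross-Tokenizer Conversion of Masked Models

### 4.1 Problem Setup

As in Phan, Khisti and Ullrich (2025), the target of conversion is the law of the student's own encoding $X^\beta$.

A *near-exact teacher* for $\mu$ is an oracle that receives a partial assignment of $X^\alpha$. If the assignment has probability zero, the oracle says so. Otherwise it returns a distribution for every masked position, with each entry within a factor $1\pm n^{-2}$ of the true conditional probability. One call is one *evaluation*.

A *converter* is a randomized algorithm with access to such a teacher. It receives a set $S$, the view $Y=X^\beta_S$ and a position $i\notin S$. It returns a distribution $\hat p$ on $\mathcal V_\beta$. Its *error* is

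$$\mathbb E\;\mathrm{KL}\big(\mu(X_i^\beta=\cdot\mid Y)\,\big\|\,\hat p\big),$$

averaged over the text and the converter's coins. A *span* is a maximal interval of $S$. Left-to-right prediction has one span, and filling in a middle has two. A random mask of constant density has $\Theta(n)$ spans with high probability.

### 4.2 The Cost of Scoring

We extend the cover encodings of Phan et al. (2025) to spans whose location in the teacher's sequence is unknown. Let $L$ be the largest number of bytes in a token of either vocabulary. Continue $X^\alpha$ with `EOS` beyond position $n$.

**Definition 2 (Positioned Cover).** Let the spans of $Y$ spell the strings $\mathbf s_1,\dots,\mathbf s_k$. A *cover* of $Y$ is a list $c=(p_j,\mathbf e_j,o_j)_{j\le k}$ with $1\le p_1\le\dots\le p_k\le nL$. Each $\mathbf e_j$ is a valid $\alpha$-sequence in which $\mathbf s_j$ occurs, starting at offset $o_j$ of the first token and ending in the last token. We write $E_c$ for the event that $X^\alpha$ contains $\mathbf e_j$ starting at position $p_j$, for every $j$.

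A text with view $Y$ *induces* exactly one cover: for each span, take the teacher tokens that overlap its bytes. These token sequences are valid by (F1).

**Algorithm 1 (Conversion by Positioned Covers).**

1. For every cover $c$ of $Y$, compute $\mu(E_c)$ from the teacher by the chain rule.
2. Repeat $T$ times. Draw $c$ in proportion to its weight and complete $E_c$ to a text with the teacher, one token at a time. Accept if the text has view $Y$ and induces $c$.
3. Let $N$ be the number of accepted texts, and let $N_t$ count those with $X_i^\beta=t$. Return $\hat p(t)=(N_t+1)/(N+|\mathcal V_\beta|)$.

**Theorem 1.** For each pair of BPE vocabularies there is a constant $C$ such that the following hold for all large $n$.

**(a)** For every text distribution, near-exact teacher, and set $S$ with $k\ge1$ spans, Algorithm 1 with a suitable $T$ has error $O(1/n)$ and uses at most $n^2(Cn/k)^{2k}$ evaluations.

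**(b)** Suppose the pair is mismatched and $30\le k\le n/C$. There are a set $S$ with $k$ spans and a position $i$ with the following property. Every converter making at most $(n/k)^{k/48}$ evaluations has error at least $0.9$ bits for some text distribution and near-exact teacher.

*Proof.* See Appendices A and B. ∎

A fixed number of spans thus has polynomial cost, while $\Theta(n)$ spans can cost $2^{\Theta(n)}$. The lower bound places no limit on computation between evaluations.

### 4.3 Loss of Likelihood

Theorem 1 treats the teacher as a black box. A distillation method might instead inspect its weights, or train the student for a very long time. The next theorem applies to all such methods, because it shows that a good student need not exist.

**Theorem 2.** Assume that one-way functions secure against polynomial-size circuits exist. For every mismatched pair and every $\delta\in(0,1)$, there are polynomial-time samplable text distributions $\mu_n$ such that:

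**(a)** Some polynomial-size family of $\alpha$-denoisers has $\mathcal L\le n^\delta$ for all large $n$.

**(b)** Every polynomial-size family of $\beta$-denoisers has $\mathcal L\ge(1-\delta)n$ for all large $n$.

**(c)** Under either tokenizer, polynomial-size left-to-right models have log loss at most $n^\delta$ for all large $n$.

*Proof.* See Appendix C. ∎

The text stores the seed of a pseudorandom string in parity segments. The teacher can read the seed when very few positions are visible. The student learns the whole seed only when almost all positions are visible.

**Remark 1.** Some computational assumption is needed. If $\#\mathsf P$ has polynomial-size circuits, then the exact denoiser of every polynomial-time samplable distribution has polynomial size.

### 4.4 Loss of Parallel Decoding

We now give the student unlimited size and complete knowledge of the distribution. It can then match the teacher's likelihood, but it may still need far more rounds.

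**Theorem 3.** For every mismatched pair there are constants $c,C>0$ and, for all large $n$, a text distribution $\mu$ such that:

**(a)** A three-round $\alpha$-sampler outputs $\mu$ exactly. It selects positions deterministically and uses true conditionals, which are computed by polynomial-size circuits.

**(b)** Every $r$-round $\beta$-sampler, with any denoiser, has
$$\mathrm{Err}\ge cn/r-C\log n.$$

**(c)** If $r=o(n/\log^3n)$, every $r$-round $\beta$-sampler with an exact denoiser has $\mathrm{TV}(\mu,\nu)=1-o(1)$, even with a randomized adaptive order.

*Proof.* See Appendix D. ∎

By (2), part (b) is tight up to a constant factor for $r\le c'n/\log n$. Bounded error requires $\Omega(n/\log n)$ rounds, and $n$ rounds always suffice. Part (c) concerns the lossless conversion itself: its output is almost disjoint from the teacher's.

**Remark 2 (Keeping the Teacher's Positions).** A different layout avoids this slowdown under trimming. Give each teacher position $L$ fixed slots, and write its sub-tokens there, followed by blanks. To simulate one teacher round, fill the first slot of every selected position, then the second, and so on. Each slot's conditional is a ratio of sums of that round's teacher probabilities. An $r$-round teacher becomes an $Lr$-round student with the same law on texts, using one extra blank symbol. Its output is no longer the sequence $X^\beta$, so Theorem 3 does not apply.

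## 5 Related Work

**Cross-Tokenizer Scoring.** Phan et al. (2025) and Vieira et al. (2025) convert autoregressive token models to bytes. Chijiwa et al. (2025) treat smaller vocabularies, Phan, Khisti and Ullrich (2025) treat arbitrary BPE pairs, and Snæbjarnarson et al. (2026) treat finite-state transformations. These methods compute prefix probabilities. Algorithm 1 combines covers with the canonical-representative sampling of Karp and Luby (1983). The additional step is a count that bounds its average rejection cost when the positions of the spans are unknown.

**Tokenization in Diffusion Models.** Besides Lee et al. (2026), Chao et al. (2026) study sub-token encodings for masked diffusion. Two recent preprints examine the cost of tokenization in these models (arXiv:2612.33198 and arXiv:2612.50054), the first including factorization error. We know of no earlier bound on the query cost of converting a masked model, or of separations that hold for every mismatched pair.

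**Limits of Masked Generation.** Kim et al. (2025) show that masked models can face hard prediction problems that left-to-right models avoid. Theorem 2 separates two masked models of the same text. Anari et al. (2024) prove oracle lower bounds for parallel sampling, and Wen et al. (2026) prove linear round bounds for deterministic adaptive rules on random permutations.

Chen and Wang (2026) obtain a near-linear query bound for an approximate masked oracle. They use the narrow window in which a random codebook stops looking uniform. Theorem 3 relies on the same phenomenon. Here the student knows the entire distribution, and the location of the window is a random feature of the text that the teacher can read in one round. Jiang et al. (2025) show that scratch space, remasking and revision add power to parallel samplers. Our sampler model excludes these features.

## 6 Conclusion

For masked diffusion LMs, one BPE merge can make conditionals exponentially expensive to convert and can raise the number of unmasking rounds from three to nearly linear. Assuming one-way functions, it can also raise the loss of efficient models from $n^\delta$ to nearly $n$ bits. Conversion stays polynomial for a fixed number of visible spans, and trimming preserves the number of rounds up to a constant if the teacher's positions are kept.

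We report no experiments and do not estimate the size of these effects on natural text. Theorem 3 does not cover samplers that select positions after seeing sampled values. It also does not bound the output law when a random order is combined with an inexact denoiser. Other open questions are the constant in the exponent of Theorem 1, and the case of distinct tokenizers whose token counts always agree.

## A Proof of Theorem 1(a)

**Number of covers.** The string spelled by $\mathbf e_j$ is $\mathbf s_j$, preceded by a prefix of a token and followed by a suffix of a token. Since $\mathbf e_j$ is valid, this prefix and suffix determine $(\mathbf e_j,o_j)$. For a constant $C_1\ge1$, a view therefore has at most

$$\binom{nL+k-1}{k}(L|\mathcal V_\alpha|)^{2k}\le(C_1n/k)^k$$

covers. Each weight and each completion takes at most $n$ evaluations. Covers with conflicting requirements have weight zero.

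**Acceptance probability.** Suppose first that the teacher is exact, and put $Z(Y)=\sum_c\mu(E_c)$. A pair $(c,x)$ with $x\in E_c$ is proposed with probability $\mu(x)/Z(Y)$. Every text with view $Y$ is accepted with exactly one cover. Accepted texts thus have law $\mu(\cdot\mid Y)$, and the acceptance probability is $\rho(Y)=\mu(Y)/Z(Y)$. Summing over views of positive probability,

$$\mathbb E\,\frac1{\rho(Y)}=\sum_Y Z(Y)=\mathbb E_{x\sim\mu}\,\big|\{(Y,c):\ \mu(Y)>0,\ c\text{ covers }Y,\ x\in E_c\}\big|.$$

Fix $x$. The numbers $(p_j,o_j,|\mathbf s_j|)$ determine $\mathbf s_j$ and $\mathbf e_j$, since both can be read from $x$. By (F1), the $j$-th span of $Y$ is $\mathrm{encode}_\beta(\mathbf s_j)$. So these numbers determine $(Y,c)$. The byte lengths $|\mathbf s_j|$ are positive and sum to at most $nL$. After enlarging $C_1$,

$$\mathbb E\,\frac1{\rho(Y)}\le\binom{nL+k-1}{k}L^k\binom{nL}{k}\le K:=(C_1n/k)^{2k}. \tag{3}$$

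A near-exact teacher changes each proposal probability by a factor $(1\pm n^{-2})^{O(n)}=e^{\pm O(1/n)}$. The actual acceptance probability $\rho'$ is within such a factor of $\rho$. Likewise, the law $p'$ of an accepted target token is within such a factor of the true conditional $p$.

**Estimation error.** If $B\sim\mathrm{Bin}(N,\pi)$, then $\mathbb E[1/(B+1)]\le1/((N+1)\pi)$. Given $Y$ and $N$, Jensen's inequality yields

$$\mathbb E\,\mathrm{KL}(p\|\hat p)\le\sum_{t:\,p(t)>0}p(t)\log\frac{p(t)(N+|\mathcal V_\beta|)}{(N+1)p'(t)}\le O(1/n)+\frac{2|\mathcal V_\beta|}{N+1}.$$

The same binomial bound gives $\mathbb E[1/(N+1)\mid Y]\le1/(T\rho'(Y))$. By (3), the error is $O(1/n+K/T)$. Taking $T=\lceil nK\rceil$ proves the claim. ∎

## B Proof of Theorem 1(b)

**Construction.** Name the strings $W,Z_\alpha$ as $P_0,P_1$ so that $|P_1|_\beta=|P_0|_\beta+g$. Their $\alpha$-lengths are equal. Let $D$ be a power of two and let $\ell=3\log D$.

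A *codeword* $u$ consists of words $u_{a,j}\in\{0,1\}^\ell$, for $1\le a\le k$ and $0\le j<D$, and one further bit $u_*$. Block $a$ with offset $J\in\{0,\dots,D-1\}$ is the string

$$P_0^{J\ell}P_1^{(D-J)\ell}\;\;u_{a,0}\texttt{\#}^{(g-1)\ell}\cdots u_{a,D-1}\texttt{\#}^{(g-1)\ell}\;\;P_1^{J\ell}P_0^{(D-J)\ell}.$$

A text consists of the $k$ blocks, with offsets $J_1,\dots,J_k$, followed by $u_*$. Blocks have fixed length under both tokenizers, and every code bit has a fixed $\alpha$-position. Within block $a$, the number of $\beta$-tokens before $u_{a,J_a}$ is

$$D\ell|P_0|_\beta+g(D-J_a)\ell+gJ_a\ell,$$

which does not depend on $J_a$. Let $S$ consist of the $k$ spans holding these words, and let $i$ be the position of $u_*$. The student sees one word from each block without knowing its index.

The text has $O(kD\log D)$ tokens. Take the largest $D$ for which it fits in $n$ positions. If $C$ is large enough, then $D\ge\max\{4,\sqrt{n/k}\}$. Since $(n/k)^k$ increases for $k\le n/e$, we get $D^k\ge(n/30)^{15}\ge n^{12}$ for large $n$.

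Draw a codebook of $D^k$ independent uniform codewords. The distribution $\mu$ picks a uniform entry $u$ and independent uniform offsets.

**The teacher.** Put $\lambda=k\log D$. Call a query *light* if it assigns fewer than $\lambda/2$ code bits, and *heavy* otherwise. The teacher answers heavy queries exactly. It answers light queries as if all code bits were independent and uniform.

Any pattern on at most $\lambda/2+1$ code bits is matched by at least $n^6/2$ entries in expectation. By Chernoff's bound, with probability at least $1-2\cdot3^ne^{-n^2/54}$, all these counts are within a factor $1\pm n^{-2}/3$ of their means. The other $\alpha$-positions are independent of the codeword, so the teacher is near-exact on this event.

**Heavy queries miss the true entry.** Consider a second run of the converter, with the same view and coins, against the teacher built from the codebook without $u$. The runs agree unless a heavy query of the second run agrees with $u$ on all its assigned code bits.

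Condition on the view, the coins and the other entries. This fixes the second run. The offsets remain independent and uniform, and given the offsets, the unseen bits of $u$ are uniform.

Suppose a query assigns $t$ code bits in one block, of which $t_j$ lie in word $j$. Every $t_j$ is at most $\min(t,\ell)$, and at most one exceeds $t/2$. The probability of agreement in this block is thus at most

$$\frac1D\sum_j2^{-(t-t_j)}\le\varphi(t):=\frac1D\,2^{-\max(t-\ell,0)}+\Big(1-\frac1D\Big)2^{-t/2}.$$

On $[0,\ell]$ the function $\varphi$ is log-convex, with $\varphi(0)=1$ and $\varphi(\ell)\le D^{-1}+D^{-3/2}\le2^{-\ell/6}$. For $t\ge\ell$ we have $\varphi(t)\le2^{-(t-\ell)/2}\varphi(\ell)$. Hence $\varphi(t)\le2^{-t/6}$ for all $t\ge0$.

Blocks are independent, and assigning $u_*$ contributes a factor $1/2$. A heavy query therefore agrees with $u$ with probability at most $2^{-\lambda/12}=D^{-k/12}$. There are at most $(n/k)^{k/48}\le D^{k/24}$ queries, so the runs differ with probability at most $D^{-k/24}\le n^{-1/2}$.

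**The error.** The output of the second run is independent of $u_*$. The real run thus has $\mathbb E\,\hat p(u_*)\le1/2+o(1)$. This remains true after conditioning on the teacher being near-exact. Jensen's inequality then gives $\mathbb E[-\log\hat p(u_*)]\ge1-o(1)$.

On the other hand, some other entry can produce the same view with probability at most $D^k\cdot D^k\cdot2^{-k\ell}=D^{-k}$. The entropy of $u_*$ given the codebook and the view is therefore $o(1)$, also after the conditioning. The error is the log loss minus this entropy. Its average over codebooks with a near-exact teacher is at least $1-o(1)$, so one such codebook has error at least $0.9$. ∎

## C Proof of Theorem 2

By Håstad et al. (1999), the assumption gives polynomial-time generators of any polynomial stretch whose output no polynomial-size circuit family distinguishes from uniform with non-negligible advantage.

**Construction.** Put

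$$\lambda=\lfloor n^{\delta/3}\rfloor,\qquad\theta=\delta/2,\qquad s=\lceil2\theta^{-2b}\ln n\rceil,\qquad h=\lfloor n/(\lambda\log n)\rfloor .$$

Draw independent uniform $y^1,\dots,y^\lambda\in\{0,1\}^s$, and let $z\in\{0,1\}^\lambda$ list their parities. The text is

$$\mathrm{seg}(y^1)\cdots\mathrm{seg}(y^\lambda)\,G(z),$$

where $G:\{0,1\}^\lambda\to\{0,1\}^m$ is a generator. The segments take $O(n/\log n)$ tokens, so we can choose $m=n-O(n/\log n)$. We call $G(z)$ the *payload*. Segments, payload and padding have fixed locations under each tokenizer.

**Part (a).** Within a segment, the teacher uses the exact conditional given the visible tokens of that segment alone. It computes this by enumerating $2^s=n^{O(1)}$ strings. By the chain rule, the cost is $s$ bits per segment in every order. Padding costs nothing.

If every segment has a visible parity position, the teacher knows $z$ and predicts the payload with certainty. Otherwise it predicts a fair bit. By (1), for large $n$,

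$$\mathcal L\le\lambda s+m\int_0^1\lambda(1-p)^h\,dp\le\lambda s+\lambda^2\log n\le n^\delta .$$

**Part (b).** Fix a payload position $i$ and a density $p\le1-\theta$. Call a visible set $S\not\ni i$ *good* if every segment has a bit with no visible copy. Each bit has no visible copy with probability at least $\theta^{2b}$, independently of the other bits. So $S_p\setminus\{i\}$ is good except with probability $\lambda e^{-s\theta^{2b}}\le1/n$.

For a good $S$, the visible segment tokens are independent of $z$. Consider the following test on a string $\xi\in\{0,1\}^m$. Draw fresh segments, use $\xi$ as the payload, and sample the student's prediction at $i$ from the view on $S$. Accept if the prediction is correct.

For $\xi=G(z)$, the test accepts with probability $\mathbb E\,q_i(X_i^\beta\mid X_S^\beta)$. For uniform $\xi$, it accepts with probability at most $1/2$. The test has size polynomial in $\lambda$. Applying security to the best pair $(i,S)$ for each $n$ gives

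$$\mathbb E\,q_i(X_i^\beta\mid X_S^\beta)\le1/2+o(1),$$

uniformly over payload positions and good sets. By Jensen's inequality, each payload term in (1) is at least $1-o(1)$ when $p\le1-\theta$. All other terms are nonnegative. Hence $\mathcal L\ge(1-\theta)(1-o(1))m\ge(1-\delta)n$.

**Part (c).** Under either tokenizer, a left-to-right model can use the exact conditionals within each segment. It knows $z$ when it reaches the payload. Its loss is $\lambda s\le n^\delta$. ∎

## D Proof of Theorem 3

### D.1 The Distribution

Use Lemma 1 with $s=4$ and $h=1$. Let $z=(y^0,\dots,y^{m-1},v)\in\{0,1\}^{5m}$, with $y^j\in\{0,1\}^4$ and $v\in\{0,1\}^m$. Put

$$\mathrm{text}(z)=\mathrm{seg}(y^0)\cdots\mathrm{seg}(y^{m-1})\,v .$$

Here $m$ is the largest power of two for which the text fits, so $m=\Theta(n)$.

Let $\pi_j$ be the parity of $y^j$. The *key* $\kappa\in\{0,\dots,m-1\}$ is the bitwise XOR of the indices $j$ with $\pi_j=1$. The *seed* of $z$ is $\sigma=(\pi,v_1,\dots,v_\kappa)$. Set

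$$d_\kappa=m-\log m+\kappa,\qquad\Delta=4\log m,\qquad\tau_\kappa=d_\kappa-\Delta .$$

There are $2^{d_\kappa}$ seeds with key $\kappa$, and $0<\tau_\kappa<2m$ for large $m$.

We will choose one string $F(\sigma)$ with each seed $\sigma$. Let $\mathcal C_\kappa$ be the set of chosen strings with key $\kappa$. For a subcube $Q$ that fixes $t$ bits, define

$$\Lambda_\kappa(Q)=2^{t-d_\kappa}\,|\mathcal C_\kappa\cap Q|.$$

**Lemma 2.** For large $m$, there is a map $F$ with polynomial-size circuits such that $|\Lambda_\kappa(Q)-1|\le1/m$ for every $\kappa$ and every subcube $Q$ fixing at most $\tau_\kappa$ bits.

*Proof.* Draw a uniform polynomial of degree less than $m$ over $\mathrm{GF}(2^{5m})$, and evaluate it at $\sigma$ padded with zeros. Distinct seeds give distinct points, because $\pi$ determines the length of the seed. Overwrite the last bit of each $y^j$ and the first $\kappa$ bits of $v$ so that the result has seed $\sigma$. The resulting strings $F(\sigma)$ are $m$-wise independent, and each is uniform among the strings with its seed.

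Every nonzero linear functional of the bits of $\kappa$ is a sum of $m/2$ parities, hence of $2m$ bits of $z$. For uniform $z$, the key is therefore independent of any $t<2m$ bits. For $t\le\tau_\kappa$, it follows that

$$\eta:=\mathbb E\,|\mathcal C_\kappa\cap Q|=2^{d_\kappa}\Pr_{z\text{ uniform}}[z\in Q\mid\kappa]=2^{d_\kappa-t}\ge m^4 .$$

We use the inequality of Bellare and Rompel (1994). If $m\ge4$ is even and $B$ is a sum of $m$-wise independent $[0,1]$-valued variables with $\mathbb EB=\eta$, then

$$\Pr[|B-\eta|\ge A]\le8\big((m\eta+m^2)/A^2\big)^{m/2}.$$

For $A=\eta/m$, the bound is at most $8(2/m)^{m/2}$. A union bound over at most $m3^{5m}$ pairs $(\kappa,Q)$ completes the proof. ∎

Fix such an $F$. The distribution $\mu$ draws $\pi$ uniformly, then draws $v_1,\dots,v_\kappa$ uniformly, and outputs $\mathrm{text}(F(\sigma))$. Thus $\kappa$ is uniform, $z$ is uniform on $\mathcal C_\kappa$ given $\kappa$, and

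$$H(\mu)=\log m+\mathbb E\,d_\kappa=\mathbb E\,\tau_\kappa+5\log m. \tag{4}$$

### D.2 Part (a)

In the first round, the teacher fills the $m$ parity positions, which hold independent fair bits. These determine $\kappa$. In the second round it fills $v_1,\dots,v_\kappa$, which are again independent and fair. The seed is now known, so every remaining token is determined. The third round fills them by computing $F$. ∎

### D.3 Part (b)

Every $\beta$-position is constant or a copy of one bit of $z$. Call a bit *exposed* once one of its copies is filled.

Fix $\omega$. For any $z\in\{0,1\}^{5m}$, run the selection rule along the encoding of $\mathrm{text}(z)$. Let $t_j$ be the number of bits exposed after $j$ rounds, so $t_0=0$ and $t_r=5m$. The strings that produce a given history of $j$ rounds form a subcube fixing $t_j$ bits. That history also determines $t_{j+1}$. Define

$$T_\kappa=\min\{t_j:\ t_j\ge\tau_\kappa\}.$$

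**The sampler pays for $T_\kappa$ bits.** Draw the text from $\mu$. Condition on its key $\kappa$ and on a history with $t_j<\tau_\kappa$. By Lemma 2, each unexposed bit takes each value with probability $1/2\pm O(1/m)$. Any prediction of one of its copies has expected log loss at least $1-O(1/m)$.

The quantity $-\log\nu_\omega(X^\beta)$ is a sum of nonnegative losses, one per position. Keep one term for each bit first exposed in a round that starts below $\tau_\kappa$. There are $T_\kappa\le5m$ such bits, so

$$\mathbb E[-\log\nu_\omega(X^\beta)]\ge\mathbb E\,T_\kappa-O(1). \tag{5}$$

**The sampler overshoots.** The value $T_\kappa$ is determined by the last history with $t_j<\tau_\kappa$. These histories partition the cube into subcubes to which Lemma 2 applies. Hence

$$\mathbb E_\mu[T_\kappa-\tau_\kappa\mid\kappa]\ge(1-1/m)\;\mathbb E_{z\text{ uniform}}[T_\kappa-\tau_\kappa],$$

where $\kappa$ is a fixed index on the right.

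Let $d=\lfloor m/(2r)\rfloor$. For each $z$, at most $rd\le m/2$ of the $m$ distinct integers $\tau_\kappa$ satisfy $T_\kappa-\tau_\kappa<d$. The average of $T_\kappa-\tau_\kappa$ over the indices is therefore at least $d/2$. This gives

$$\mathbb E_\mu T_\kappa\ge\mathbb E\,\tau_\kappa+\frac m{4r}-O(1).$$

Combining this with (4) and (5),

$$\mathrm{KL}(\mu\|\nu_\omega)\ge\frac m{4r}-5\log m-O(1)$$

for every $\omega$. ∎

### D.4 Part (c)

Fix $\varepsilon\in(0,1)$ and $\omega$. Put $\kappa^*=\lfloor(1-\varepsilon)m\rfloor$ and $t^*=\tau_{\kappa^*}$. Let $E$ be the union of the sets $\mathcal C_\kappa$ with $\kappa\le\kappa^*-2\Delta$, identified with their encodings. Then $\mu(E)\ge1-\varepsilon-o(1)$. We show that $\nu_\omega(E)$ is small.

**A process on bits.** Generate $z$ by following the selection rule. In each round, draw the newly exposed bits one at a time, independently, from their $\mu$-marginals given the bits exposed before that round. Use fair bits if the conditioning event has probability zero.

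For each $z\in E$, this process outputs $z$ with probability at least that with which the sampler outputs its encoding. Indeed, the sampler's probability has the same factors, together with further factors for additional copies.

Let $\theta=1/\Delta$. The *clipped process* also clips every marginal to $[(1-\theta)/2,(1+\theta)/2]$. Couple the two processes so that they agree until clipping first changes a marginal. All probabilities below refer to the clipped process.

**Each component disappears quickly.** Let $Q_t$ be the subcube given by the first $t$ bits drawn, and let $\mathcal F_t$ be the corresponding filtration. Write $\Lambda_\kappa(t)=\Lambda_\kappa(Q_t)$. Clipping gives

$$\mathbb E[\Lambda_\kappa(t+1)\mid\mathcal F_t]\le(1+\theta)\Lambda_\kappa(t).$$

Together with Lemma 2, this implies, for large $m$,

$$\mathbb E[\Lambda_\kappa(t)\mid\mathcal F_{\tau_\kappa}]\le(1+1/m)e^2\le8\qquad\text{for }\tau_\kappa\le t\le\tau_\kappa+2\Delta. \tag{6}$$

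At $t=\tau_\kappa+2\Delta=d_\kappa+\Delta$, the expected size of $\mathcal C_\kappa\cap Q_t$ is at most $8m^{-4}$. Let $\mathcal G$ be the event that $\mathcal C_\kappa\cap Q_{\tau_\kappa+2\Delta}$ is empty for every $\kappa$. Then $\Pr[\mathcal G]\ge1-8m^{-3}$.

**Few components affect the marginals.** Let $I_\kappa$ be the integer interval $[\tau_\kappa,\tau_\kappa+2\Delta)$. Let $A_\kappa$ be the event that some $t_j$ lies in $I_\kappa$. This event equals $\{T_\kappa\in I_\kappa\}$, so it is $\mathcal F_{\tau_\kappa}$-measurable. At most $2\Delta r$ of the events $A_\kappa$ occur. Put

$$R=\sum_\kappa\mathbf 1_{A_\kappa}\sum_{t\in I_\kappa}\Lambda_\kappa(t).$$

By (6), $\mathbb ER\le32\Delta^2r$.

Assume $\mathcal G$, and consider a round that starts after $t<t^*$ bits. The posterior weight of key $\kappa$ under $\mu$ is proportional to $\Lambda_\kappa(t)$. By Lemma 2, the keys $\kappa\ge\kappa^*$ alone give $\sum_\kappa\Lambda_\kappa(t)\ge\varepsilon m/2$. Call $|\Pr[1]-\Pr[0]|$ the *bias* of a bit. There are three kinds of keys:

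- If $t<\tau_\kappa$, every unexposed bit has bias $O(1/m)$ given $\kappa$.
- If $t\ge\tau_\kappa+2\Delta$, then $\Lambda_\kappa(t)=0$.
- If $t\in I_\kappa$, then $A_\kappa$ occurs. The values $\Lambda_\kappa(t)$ of these keys sum to at most $R$.

Every marginal in this round therefore has bias at most $O(1/m)+2R/(\varepsilon m)$. If $R\le\varepsilon\theta m/4$ and $m$ is large, this is at most $\theta$, and no marginal is clipped.

**Conclusion.** On $\mathcal G\cap\{R\le\varepsilon\theta m/4\}$, the two processes agree on their first $t^*$ bits. On the same event, $Q_{t^*}$ contains no element of $E$, because $\tau_\kappa+2\Delta\le t^*$ for all its keys. Markov's inequality gives

$$\nu_\omega(E)\le\frac{128\,\Delta^3r}{\varepsilon m}+\frac8{m^3}.$$

This holds for every $\omega$, and hence for $\nu$. If $r=o(n/\log^3n)$, then $\mathrm{TV}(\mu,\nu)\ge1-\varepsilon-o(1)$. Since $\varepsilon$ was arbitrary, the claim follows. ∎
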